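\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc]{appendix}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\supp}{{\rm supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Cost of a Guaranteed First Index in\\ One-Bit Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The STrMP algorithm of Liu, Gong and Xu starts by finding one support index of an $s$-sparse signal in $\R^n$. For a fixed signal, $O(s\log n)$ Gaussian sign measurements suffice with high probability. We show that no selection rule makes this guarantee uniform over all signals at that cost. Even if the rule may name $\ell\le cs$ indices, of which only one must be correct, the number of Gaussian measurements needed is of order
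\[
s\sqrt{\frac s\ell}\;\log\frac{en}{\ell}\Big/\sqrt{\log\Big(e\,\frac{\log(en/\ell)}{\log(en/s)}\Big)},
\]
and this order is also sufficient. For one index it is $s^{3/2}\log n$ when $n\ge s^{1+\varepsilon}$, and $s^{3/2}\log s/\sqrt{\log\log s}$ when $n=O(s)$. In contrast, we construct matrices in general position that always reveal one index with $O(s\log(en/s))$ rows.
\end{abstract}

\section{Introduction}

Compressed sensing recovers a vector $\hat x\in\R^n$ with at most $s$ nonzero entries from $A\hat x$, where $A\in\R^{m\times n}$ has few rows \cite{CRT,Donoho}. One of its attractions is uniformity. A single Gaussian matrix with $O(s\log(en/s))$ rows serves all $s$-sparse signals, including signals that depend on the matrix. This paper studies uniformity for a much more modest task: naming one nonzero coordinate, when only the signs of the measurements are kept.

\subsection{One-Bit Compressed Sensing}

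In the model of Boufounos and Baraniuk \cite{BB}, the data are
\[
y=\sign(A\hat x)\in\{-1,1\}^m .
\]
Liu, Gong and Xu \cite{LGX} observed that one known index $j_0\in\supp(\hat x)$ with $A_{j_0}^\top y\neq0$ can be used to eliminate the normalization constraint from the recovery problem. Their sign truncated matching pursuit (STrMP) takes
\begin{equation}\label{eq:rule}
j_0=\mathop{\rm argmax}_{j}\abs{A_j^\top y}.
\end{equation}
Their Theorem 2 shows that, for a fixed signal and a Gaussian matrix with $O(s\log n)$ rows, this index is correct with high probability. Their Remark 2 also suggests selecting several indices at a time in the later iterations.

We ask whether the guarantee for the first index can be made uniform, allowing any rule in place of (\ref{eq:rule}) and allowing several guesses. Call $x$ \emph{consistent} with $y$ if $\diag(y)Ax\ge0$. Given $s$, we say that
\begin{itemize}
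\item[(i)] a list $\Lambda\subset[n]$ is \emph{safe} for $y$ if it meets the support of every nonzero $s$-sparse vector consistent with $y$;
\item[(ii)] $A$ is \emph{$(s,\ell)$-locating} if every $y\in\{-1,1\}^m$ has a safe list of size at most $\ell$.
\end{itemize}
Thus a rule that always returns a correct first index exists exactly when $A$ is $(s,1)$-locating. No limit is placed on its running time.

\subsection{Previous Work}

For unquantized measurements, Rauhut \cite{Rauhut} showed that thresholding and orthogonal matching pursuit have no uniform guarantee with the usual number of Gaussian rows. That is a defect of those algorithms, since $\ell_1$ minimization succeeds on the same data. Our lower bounds concern the data themselves.

For sign measurements, Jacques, Laska, Boufounos and Baraniuk \cite[Theorem 2]{JLBB} proved that $O(\epsilon^{-1}s\log(n/\epsilon))$ Gaussian rows determine every $s$-sparse unit vector within distance $\epsilon$. Taking $\epsilon=1/(2\sqrt s)$ gives an $(s,1)$-locating matrix with $O(s^{3/2}\log n)$ rows.

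The lower bounds we know of concern stronger tasks. Exact support recovery needs $s^2$ rows up to logarithmic factors \cite{ABK}. Approximate and superset recovery are studied in \cite{FGM,MMP}. The closest result is due to Bansal, Bhattacharyya, Chaturvedi and Scarlett \cite{BBCS}. Under mild scaling assumptions, they show that Gaussian matrices need $s^{3/2}$ rows, up to logarithmic factors, to recover the \emph{whole} support, even for signals of bounded dynamic range. For that conclusion one ambiguous coordinate is enough. We must make \emph{every} coordinate ambiguous for the same $y$, though we do not restrict the dynamic range.

The group testing analogue of our question is single-user tracing, introduced by Cs\H{u}r\"os and Ruszink\'o \cite{CR}. Alon and Asodi \cite{AA} showed that its cost is linear in the sparsity, up to the factor $\log n$. There the signal has no amplitudes and no cancellation can occur.

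\subsection{Our Contribution}

We first show that a Gaussian matrix with $m\le cs\sqrt{s/\ell}\log(en/s)$ rows leaves no safe list of size $\ell\le cs$, even for a fixed nearly flat signal with between $s/4$ and $s/2$ nonzero entries (Theorem \ref{th:fixed}). In particular, if $n\ge s^{1+\varepsilon}$ and $m=O(s\log n)$ as in \cite{LGX}, one must name $\Omega(s)$ indices to be sure that one is correct.

We then determine the order of the Gaussian threshold for all $n\ge s$ and $1\le\ell\le cs$ (Theorem \ref{th:order}). For $\ell=1$ and $n\ge s^{1+\varepsilon}$, the bound $s^{3/2}\log n$ obtained from \cite{JLBB} is optimal. For $n=O(s)$ it can be improved by a factor of order exactly $\sqrt{\log\log s}$.

Finally, we show that a designed matrix in general position needs only $O(s\log(en/s))$ rows (Theorem \ref{th:design}).

Several tools are borrowed. The correction in stages of decreasing size in Lemma \ref{le:repair} follows an idea of Kim and Roche \cite{KR} for the binary perceptron, and one of its endings uses Gordon's theorem \cite{Gordon}. The upper bound in Theorem \ref{th:order} extends the net argument of \cite{JLBB} from pairs to larger tuples. Theorem \ref{th:design} uses unique-neighbor expanders as in \cite{JXHC}, and the plan of first finding a small candidate set as in \cite{FGM}.

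\subsection{Terminology and Organization}

The rows of $A$ are $a_1,\dots,a_m$, and $A_T$ consists of the columns indexed by $T\subset[n]=\{1,\dots,n\}$. The vector $x|_T$ agrees with $x$ on $T$ and vanishes elsewhere. Vector inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. A \emph{Gaussian matrix} has independent standard normal entries. A matrix is \emph{in general position} if all its square submatrices are nonsingular. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
\[
\delta=\sqrt{\ell/s},\qquad L_1=\log(en/s),\qquad L_2=\log(en/\ell),\qquad Q=L_2/L_1 .
\]
Since $L_1\ge1$, we have
\begin{equation}\label{eq:Q}
1\le Q\le L_2,\qquad 2\log(1/\delta)=(Q-1)L_1\ge Q-1 .
\end{equation}

Section 2 states the results for Gaussian matrices and Section 3 those for designed matrices. Section 4 concludes. The proofs are in the appendices.

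\section{Gaussian Matrices}

Call a vector \emph{flat} if it has between $s/4$ and $s/2$ nonzero entries, all of magnitude in $[1/2,1]$. Our first theorem says that any short list of coordinates can be removed from such a vector without changing its measurements.

\begin{theorem}\label{th:fixed}
There is $c>0$ with the following property. Let $s\le n$, $1\le\ell\le cs$ and
\[
m\le c\,s\sqrt{s/\ell}\,\log(en/s).
\]
Let $\hat x\in\R^n$ be a fixed flat vector, let $A\in\R^{m\times n}$ be Gaussian, and put $y=\sign(A\hat x)$. With probability at least $1-e^{-cs}$, for every $\Lambda\subset[n]$ with $\abs\Lambda\le\ell$ there is a nonzero $s$-sparse vector $x$ with $x|_\Lambda=0$ and $\diag(y)Ax>0$.
\end{theorem}

The scale has a simple explanation. Deleting $\ell$ coordinates endangers about $m\delta$ signs, and one well-chosen unused column can repair about $L_1$ of them. The difficulty is that each repair disturbs all the other rows, while in the end every sign must be right.

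A signal chosen after $A$ can do better, by keeping away from all the measurement hyperplanes. The next theorem shows that, up to a constant factor, nothing else can be gained. Set
\[
m^*=\frac{s\,L_2}{\delta\sqrt{\log(eQ)}} .
\]

\begin{theorem}\label{th:order}
There are $c,C>0$ such that the following hold for $1\le\ell\le s\le n$ and a Gaussian matrix $A\in\R^{m\times n}$.
\begin{itemize}
\item[(i)] If $\ell\le cs$ and $m\le cm^*$, then with probability at least $9/10$, $A$ is not $(s,\ell)$-locating.
\item[(ii)] If $m\ge Cm^*$, then with probability at least $1-e^{-s}$, $A$ is $(s,\ell)$-locating.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{th:fixed} does not conflict with \cite[Theorem 2]{LGX}. When both apply, the index (\ref{eq:rule}) is correct for $\hat x$, but the same data also come from an $s$-sparse signal for which it is wrong. Our results concern supports and do not rule out a small Euclidean error.
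\end{remark}

\begin{remark}
If $n/s\ge(s/\ell)^\varepsilon$, then $Q\le1+1/\varepsilon$, and a fixed flat signal is a worst case up to a factor depending on $\varepsilon$. At the other extreme, take $n=s$ and $\ell=1$. Then order $n^{3/2}\log n/\sqrt{\log\log n}$ random hyperplanes through the origin are necessary and sufficient for every cell they cut on the sphere to miss some coordinate hyperplane.
\end{remark}

\begin{remark}\label{re:ties}
For matrices in general position, which include Gaussian matrices almost surely, the convention for $\sign(0)$ is irrelevant. Let $x\ne0$ be consistent with $y$, and let $Z=\{i:\ip{a_i,x}=0\}$. Then $\abs Z<\abs{\supp(x)}$, so some $v$ supported in $\supp(x)$ satisfies $\ip{a_i,v}=y_i$ for all $i\in Z$. For small $\epsilon>0$, the vector $x+\epsilon v$ has the same support as $x$ and satisfies all the inequalities strictly.
\end{remark}

\section{Designed Matrices}

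The exponent $3/2$ is not forced by the one-bit model. The combinatorial designs of \cite{ABK,MMP} test whether measurements are exactly zero, so one might suspect that such tests are needed to avoid it. They are not.

\begin{theorem}\label{th:design}
For all $1\le s\le n$ there is an $(s,1)$-locating matrix in general position with at most $Cs\log(en/s)$ rows. Every $(s,1)$-locating matrix has at least $\log_3\binom ns$ rows, so this order is optimal for $n\ge2s$.
\end{theorem}

The rows come in pairs that compare the magnitudes of two linear forms. The decoder repeatedly shortens a list of candidates. When it cannot, the comparisons contain a chain of implications showing that $x_j=0$ would force $x=0$, and the decoder returns $j$.

\begin{remark}
The construction uses very small weights obtained by compactness, and we claim no quantitative tolerance to noise. The lower bound uses our notion of consistency, in which a zero measurement may give either sign. By Remark \ref{re:ties}, it holds under every convention for matrices in general position. We do not claim it for degenerate matrices whose exact zeros are visible to the decoder.
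\end{remark}

\section{Conclusion}

With Gaussian signs and $n\ge s^{1+\varepsilon}$, a probably correct first index costs $O(s\log n)$ measurements, while a guaranteed one costs order $s^{3/2}\log n$. For $\ell\le cs$, allowing $\ell$ guesses saves a factor of order $\sqrt\ell$. A uniform version of \cite[Theorem 2]{LGX} at its original cost therefore needs a different matrix, and Theorem \ref{th:design} supplies one, together with a different rule. We do not know the least number of rows for which some matrix makes the rule (\ref{eq:rule}) itself uniformly correct.

\begin{appendices}

\section{Proofs of Theorems 1 and 2}

We use four standard facts; see \cite{BLM,Vershynin} for the first three and \cite{Gordon} for the last. Here $\xi$ is a standard Gaussian vector and $u\ge0$.
\begin{itemize}
\item[(F1)] If $F$ is $\lambda$-Lipschitz, then $\PP\{F(\xi)>\E F(\xi)+u\}\le e^{-u^2/(2\lambda^2)}$.
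\item[(F2)] If $z^1,\dots,z^r$ have pairwise distances at least $\epsilon$, then $\E\max_b\ip{\xi,z^b}\ge c_0\epsilon\sqrt{\log r}$, where $c_0>0$ is absolute.
\item[(F3)] An $s\times s$ Gaussian matrix has norm above $2\sqrt s+u$ with probability at most $e^{-u^2/2}$.
\item[(F4)] Let $G\in\R^{m\times h}$ be Gaussian and let $W$ be a compact set of unit vectors in $\R^m$. If $\E\max_{z\in W}\ip{\xi,z}+u<\sqrt{h/2}$, then $\ker G^\top$ meets $W$ with probability at most $e^{-u^2/2}$.
\end{itemize}

To measure how far $t\in\R^m$ is from being safely positive, define
\[
\varphi(a)=\begin{cases}e^{-a^2/16},&a\ge0,\\ 1-a,&a<0,\end{cases}
\qquad \Psi(t)=\Big(\sum_{i=1}^m\varphi(t_i)^2\Big)^{1/2}.
\]
Both functions are $1$-Lipschitz and decreasing in each variable.

\begin{lemma}\label{le:repair}
There is $c_1>0$ with the following property. Let $h$ be a power of two, let $B\ge2$ be an integer, and let $t\in\R^m$ be fixed with $\Psi(t)\le c_1\sqrt{h\log B}$. If $G\in\R^{m\times3hB}$ is Gaussian, then with probability at least $1-Ce^{-ch}$ there is a $3h$-sparse vector $u$ with $t+Gu>0$.
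\end{lemma}

\begin{proof}
Let $\zeta$ be standard normal. There is $C_1\ge1$ such that, for all real $a$,
\begin{equation}\label{eq:three}
\max\big\{(6-a)_+^2,\ \E(\zeta-a)_+^2,\ -\log\PP\{\zeta>-a\}\big\}\le C_1\varphi(a)^2 .
\end{equation}
Indeed, each term is continuous, is $O(a^2)$ as $a\to-\infty$, and is $O(e^{-a^2/2})$ as $a\to\infty$. Put $c_1=\min\{c_0/2,1/5\}/\sqrt{C_1}$ and $R_\kappa=c_1\sqrt{\kappa\log B}$. For a positive integer $\kappa$ and a fixed $t$ with $\Psi(t)\le R_\kappa$, we claim the following about independent Gaussian columns.
\begin{itemize}
\item[(a)] Given $\kappa B$ columns, with probability at least $1-2e^{-R_\kappa^2/128}$ some linear combination $g$ of $\kappa$ of them satisfies $\Psi(2(t+g))\le R_\kappa/2$.
\item[(b)] If $\kappa\log B\le h$, then given $h$ columns, with probability at least $1-e^{-h/8}$ some linear combination $g$ satisfies $t+g>0$.
\item[(c)] If $\kappa=1$ and $\log B>h$, then given $B$ columns, with probability at least $1-e^{-h}$ one of them, $g$, satisfies $t+g>0$.
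\end{itemize}

These claims imply the lemma. Start with $\kappa=h$. While $\kappa\ge2$ and $\kappa\log B>h$, apply (a) to fresh columns, replace $t$ by $2(t+g)$, and halve $\kappa$. The hypothesis persists because $R_\kappa/2\le R_{\kappa/2}$. Then finish with (b) or (c). We inspect at most $3hB$ columns and use at most $3h$. The final vector is a positive multiple of $t+Gu$ for the original $t$. Each use of (a) has $R_\kappa^2\ge c_1^2h$, so the total failure probability is at most $2(\log_2h)e^{-c_1^2h/128}+e^{-h/8}$.

We first prove (a). Let $b_i=(6-t_i)_+$, so that $\|b\|\le\sqrt{C_1}R_\kappa$. Write $b=\|b\|v$ with $v\ge0$ a unit vector. Split the columns into $\kappa$ blocks of size $B$. From each block select the column with the largest inner product with $v$, and let $g$ be the sum of the selected columns divided by $\sqrt\kappa$.

The selection does not affect the components orthogonal to $v$. Hence, with $\beta=\ip{g,v}$ and an independent standard normal $\zeta$, the vector $\xi=g-(\beta-\zeta)v$ is standard Gaussian. By (F2), $\E\beta\ge c_0\sqrt{\kappa\log B}\ge2\sqrt{C_1}R_\kappa$. Since $\beta-\zeta$ is a $\sqrt2$-Lipschitz function of independent standard normals, it is at least $\|b\|$ except with probability $e^{-R_\kappa^2/4}$. In that case
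\[
t+g\ge t'+\xi,\qquad\text{where } t'_i=\max\{t_i,6\}.
\]
For $a\ge6$, splitting according to the sign of $a+\zeta$ gives
\[
\E\,\varphi(2(a+\zeta))^2\le\E e^{-(a+\zeta)^2/2}+e^{-a^2/2}\,\E\big[(1+2\zeta)^2\mathbf 1_{\zeta>0}\big]
\le5e^{-a^2/4}\le\frac{\varphi(a)^2}{16}.
\]
Thus $\Psi(2(t'+\xi))$ has mean at most $R_\kappa/4$. It is $2$-Lipschitz in $\xi$, so it exceeds $R_\kappa/2$ with probability at most $e^{-R_\kappa^2/128}$. This proves (a).

We turn to (b). Let $G'$ consist of the $h$ columns. If $t+G'\R^h$ misses the open positive orthant, a separating hyperplane gives a vector of $\ker G'^\top$ in
\[
W=\{z\ge0:\ \|z\|=1,\ \ip{z,t}\le0\}.
\]
For $z\in W$ we have $\ip{\xi,z}\le\ip{\xi-t,z}\le\|(\xi-t)_+\|$. By (\ref{eq:three}), the last quantity has mean at most $\sqrt{C_1}R_\kappa\le\sqrt h/5$. Now apply (F4) with $u=\sqrt h/2$.

For (c), inequality (\ref{eq:three}) shows that each column succeeds with probability at least $e^{-C_1R_1^2}\ge B^{-1/2}$. All fail with probability at most $e^{-\sqrt B}\le e^{-h}$.
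\end{proof}

For $w\ge0$, let $\mathcal E_x(w)$ be the event that $\abs{\ip{a_i,x}}\ge w\|x\|$ for all $i$. The next lemma serves both lower bounds.

\begin{lemma}\label{le:core}
There is $c_2>0$ with the following property. Let $x$ be a fixed flat vector and $H\ge0$. Suppose that
\[
1\le\ell\le c_2s,\qquad w:=4H\delta\le1/2,\qquad m\delta e^{-H^2/128}\le c_2sL_1 .
\]
Conditionally on $\mathcal E_x(w)$, the probability that $y=\sign(Ax)$ has a safe list of size at most $\ell$ is at most $e^{-c_2s}$.
\end{lemma}

\begin{proof}
All probabilities are conditional on $\mathcal E_x(w)$. The conditioning involves only $A_S$, where $S=\supp(x)$, and it keeps the rows independent. We may assume $c_2\le1/32$. Choose a power of two $h\in(s/64,s/32]$, and set $B=\lfloor2n/s\rfloor$ and $R=c_1\sqrt{h\log B}$. Then $\log B\ge L_1/3$, so $R^2\ge csL_1$. For $T\subset S$ with $\abs T=\ell$, put
\[
t^T=\ell^{-1/2}\diag(y)A(x-x|_T).
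\]
We claim that
\begin{equation}\label{eq:initial}
\PP\{\Psi(t^T)>R\}\le e^{-R^2/16}.
\end{equation}

Assume this for the moment. Independently of $A$, choose a uniformly random set $J\subset[n]\setminus S$ of size $3hB\le3n/16$. Given $A_S$ and $J$, the matrix $G=\diag(y)A_J$ is Gaussian. Let $\mathcal F$ be the event that, for some $T$, no $3h$-sparse $u$ satisfies $t^T+Gu>0$. By (\ref{eq:initial}) and Lemma \ref{le:repair}, $\PP(\mathcal F)\le(es/\ell)^\ell Ce^{-cs}$.

Suppose that $y$ has a safe list $\Lambda$ with $\abs\Lambda\le\ell$. Since $n-\abs S-\abs J-\ell\ge n/4$, the set $J$ avoids $\Lambda$ with probability at least $4^{-\ell}$ given $A$. When it does, $\mathcal F$ must occur. Otherwise, take $T\supset\Lambda\cap S$ and place the corresponding $u$ on $J$. The nonzero vector $x-x|_T+\sqrt\ell\,u$ would be $s$-sparse, consistent with $y$, and zero on $\Lambda$. Therefore a safe list exists with probability at most
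\[
4^\ell\,\PP(\mathcal F)\le(4es/\ell)^\ell Ce^{-cs}\le e^{-c_2s}
\]
when $c_2$ is small. Here we use $\ell\le c_2s$ and its consequence $s\ge1/c_2$.

It remains to prove (\ref{eq:initial}). For one row $a$, write
\[
\sigma=\ip{a,x}/\sqrt\ell,\qquad \ip{a,x|_T}/\sqrt\ell=\lambda\sigma+\alpha,\qquad\lambda=\|x|_T\|^2/\|x\|^2 .
\]
Then $\alpha$ is centered normal, has variance at most $1$, and is independent of $\sigma$. Since $\|x\|^2\ge s/16$, we have $\lambda\le1/2$. Also, the conditional density of $\sigma$ is at most $4\delta$ and vanishes on $(-H,H)$. The corresponding entry $t$ of $t^T$ satisfies $t\ge\abs\sigma/2-\abs\alpha$.

If $\abs\alpha\le\abs\sigma/4$, then $\varphi(t)^2\le e^{-\sigma^2/128}$. Otherwise $\varphi(t)^2/8\le(1+\alpha^2)/4$ and $1\le e^{\alpha^2/8-\sigma^2/128}$. Consequently
\[
\E\big[e^{\varphi(t)^2/8}-1\,\big|\,\sigma\big]\le\big(1+e^{1/4}\,\E e^{3\alpha^2/8}\big)e^{-\sigma^2/128}\le4e^{-\sigma^2/128}.
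\]
Integrating over $\abs\sigma\ge H$ gives $\E e^{\varphi(t)^2/8}\le1+400\delta e^{-H^2/128}$. By independence and Markov's inequality,
\[
\PP\{\Psi(t^T)>R\}\le\exp\big(400m\delta e^{-H^2/128}-R^2/8\big).
\]
This implies (\ref{eq:initial}) for small $c_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Apply Lemma \ref{le:core} with $H=0$, so that there is no conditioning. Remark \ref{re:ties} gives the strict inequalities.
\end{proof}

For Theorem \ref{th:order} we need flat vectors that are far from every hyperplane. Put $k=\lfloor s/2\rfloor$ and
\[
X=\{x\in\R^k:\ 1/2\le\abs{x_j}\le1\text{ for all }j\}.
\]
This set has volume one, and we regard its points as flat vectors in $\R^n$.

\begin{lemma}\label{le:slab}
There is $w_0\in(0,1/2)$ with the following property. If $k\ge4$, $0<w\le w_0$ and $mw\le\frac k{32}\log(1/w)$, then the volume $V$ of $\{x\in X:\mathcal E_x(w)\text{ holds}\}$ satisfies $\E V^2\le1.01(\E V)^2$.
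\end{lemma}

\begin{proof}
Let $x,x'$ be independent and uniform in $X$. Let $\rho$ be the cosine of their angle and $\theta=\sqrt{1-\rho^2}$. For standard normals $\zeta,\zeta'$ with correlation $\rho$, put $p=\PP\{\abs\zeta<w\}\le w$ and $q=\PP\{\abs\zeta<w,\abs{\zeta'}<w\}$.

Given $\zeta$, the variable $\zeta'$ is normal with variance $\theta^2$, and an interval of given length has most mass when centered at the mean. Hence $q\le p\min\{1,p/\theta\}$, and so $q-p^2\le\min\{w,w^2\rho^2/\theta\}$. Therefore
\[
\frac{\E V^2}{(\E V)^2}=\E\Big(1+\frac{q-p^2}{(1-p)^2}\Big)^m
\le\E e^{\epsilon k\rho^2}+w^{-k/8}\,\PP\{\theta<\sqrt w\},
\]
where $\epsilon=\frac18\sqrt w\log(1/w)$.

Given $x'$ and the magnitudes $\abs{x_j}$, the variable $\rho$ is a sum of independent random signs whose squared coefficients total at most $4/k$. The first term is thus at most $(1-8\epsilon)^{-1/2}$. If $\theta<\sqrt w$, then $x$ lies in a cylinder around the line $\R x'$ of length $2\sqrt k$ and radius $\sqrt{wk}$. Its volume is at most $C^kw^{(k-1)/2}$, so the second term is at most $(Cw^{1/4})^k$. The sum of the two bounds tends to $1$ as $w\to0$, uniformly in $k\ge4$.
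\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}(i)]
Fix a large absolute constant $Q_1$, and then take $c$ small. In particular $s\ge1/c$ is large. If $Q\le Q_1$, then $m^*\le Q_1sL_1/\delta$, and Lemma \ref{le:core} with $H=0$ applies.

Let $Q>Q_1$. Put $H=\sqrt{128\log Q}$ and $w=4H\delta$. By (\ref{eq:Q}), $w\le\sqrt\delta\le w_0$ and $\log(1/w)\ge L_2/8$. The assumption $m\le cm^*$ gives
\[
mw\le46csL_2,\qquad m\delta e^{-H^2/128}=m\delta/Q\le csL_1 .
\]
So Lemmas \ref{le:core} and \ref{le:slab} both apply.

Let $V'$ be the volume of the set of $x\in X$ such that $\mathcal E_x(w)$ holds and $\sign(Ax)$ has a safe list of size at most $\ell$. Lemma \ref{le:core} and Fubini's theorem give $\E V'\le e^{-c_2s}\E V$. By the inequalities of Chebyshev and Markov, $V'<\frac12\E V\le V$ with probability at least $0.96-2e^{-c_2s}\ge9/10$. On this event, some sign vector has no safe list of size at most $\ell$.
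\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}(ii)]
Fix a large absolute constant $Q_0$ and put
\[
(D,r)=\begin{cases}(1/2,\ 2),&Q\le Q_0,\\ \big(\sqrt{\log(eQ)},\ \lfloor\sqrt Q\rfloor\big),&Q>Q_0.\end{cases}
\]
Adding rows preserves the locating property. We may therefore take $m=\lceil KsL_2/(D\delta)\rceil$, with a large absolute constant $K\ge3$. Let $Y(y)$ be the set of $s$-sparse unit vectors consistent with $y$. We claim that, with probability at least $1-e^{-s}$, the following hold for every $y$:
\begin{itemize}
\item[(P1)] $Y(y)$ has diameter at most $D\delta$;
\item[(P2)] if $Q>Q_0$, then $Y(y)$ does not contain $r$ points at pairwise distances at least $\delta/4$.
\end{itemize}

Assume these, and suppose that some $y$ has no safe list of size at most $\ell$. Take $x\in Y(y)$ and split its support into at most $2/\delta^2$ blocks of size at most $\ell$. For each block $T$, some $x^T\in Y(y)$ vanishes on $T$. Thus $\|x|_T\|\le\|x-x^T\|\le D\delta$.

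Call $T$ heavy if $\|x|_T\|>\delta/2$. The other blocks carry at most half of $\|x\|^2$, so there are at least $1/(2D^2\delta^2)$ heavy blocks. This is already impossible when $D=1/2$.

Let $Q>Q_0$. If $T'$ is heavy and $\|x^T-x^{T'}\|<\delta/4$, then $\|(x-x^T)|_{T'}\|>\delta/4$. For a given $T$, this happens for at most $16D^2$ blocks $T'$. Greedy selection therefore gives at least
\[
\frac1{32D^4\delta^2}\ge\frac{e^{Q-1}}{32\log^2(eQ)}\ge r
\]
points $x^T$ at pairwise distances at least $\delta/4$, contradicting (P2).

It remains to prove the claim. Call a tuple of unit vectors \emph{admissible} in either of two cases: it is a pair at distance at least $D\delta/2$; or $Q>Q_0$ and it consists of $r$ vectors with pairwise distances in $[\delta/8,2D\delta]$. We first show that every admissible tuple $(u^b)$ satisfies
\begin{equation}\label{eq:split}
\PP\{\text{the numbers }\ip{\xi,u^b}\text{ take both signs}\}\ge c_3D\delta,
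\end{equation}
with an absolute constant $0<c_3\le1/8$.

For a pair, this probability is the angle divided by $\pi$, which suffices. In the second case $D\delta$ is small by (\ref{eq:Q}). Put $z^b=u^b/\ip{u^b,u^1}-u^1$. These vectors are orthogonal to $u^1$ and have norms at most $4D\delta$. Their pairwise distances are at least $\delta/8$, since projection onto the unit ball is $1$-Lipschitz and sends $u^1+z^b$ to $u^b$.

The variable $M=\max_b\ip{\xi,z^b}\ge0$ is independent of $\ip{\xi,u^1}$, and both signs occur if $-M<\ip{\xi,u^1}<0$. By (F2), this has probability at least
\[
\tfrac15\E\min\{M,1\}\ge\tfrac15(\E M-\E M^2)\ge\tfrac15\big(\tfrac{c_0}8\delta\sqrt{\log r}-16rD^2\delta^2\big).
\]
Since $\delta\le e^{-(Q-1)/2}$, this proves (\ref{eq:split}) when $Q_0$ is large.

Put $\tau=c_3\delta/(4r)$. Say that a row \emph{splits} a tuple if its inner products with the tuple take both signs and all exceed $\tau$ in magnitude. A given row splits a given admissible tuple with probability at least $c_3D\delta-r\tau\ge c_3D\delta/2$.

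Next, $A$ has at most $(em/s)^s(en/s)^s\le e^{CKsL_2}$ submatrices of size $s\times s$. By (F3), except with probability $e^{-s}/2$, they all have norm less than $\Gamma\sqrt s$, where $\Gamma=C\sqrt{KL_2}\ge1$. Put $\eta=\tau/\Gamma\le\delta/64$. On this event,
\begin{equation}\label{eq:few}
\#\{i:\abs{\ip{a_i,v}}\ge\tau\}<s\qquad\text{for all $s$-sparse $v$ with }\|v\|\le\eta .
\end{equation}

For each set of $s$ coordinates, choose a maximal $\eta$-separated subset of its unit sphere, and let $\mathcal N$ be the union of these subsets. By volume comparison, $\abs{\mathcal N}\le\binom ns(3/\eta)^s$, and every ball of radius $2D\delta$ contains at most $\binom ns(1+4D\delta/\eta)^s$ points of $\mathcal N$. Note that $D,r\le2\sqrt Q\le2\sqrt{L_2}$, so $\log(1+4D\delta/\eta)\le C\log(KL_2)$. The logarithm of the number of admissible tuples in $\mathcal N$ is thus at most
\[
Cs\big(L_2+\log(KL_2)\big)+Crs\big(L_1+\log(KL_2)\big)\le CsL_2\log K .
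\]
The last step uses $L_2=QL_1$ and $r\le2\sqrt Q$. The constants $C$ do not depend on $K$.

By the Chernoff bound, a given admissible tuple is split by fewer than $c_3KsL_2/4$ rows with probability at most $e^{-c_3KsL_2/16}$. For large $K$, except with probability $e^{-s}/2$, every admissible tuple in $\mathcal N$ is therefore split by at least $rs$ rows.

Now take a pair violating (P1) or, once (P1) is known, an $r$-tuple violating (P2). Replace each of its vectors by a point of $\mathcal N$ within distance $\eta$ in the same $s$-dimensional coordinate subspace. The new tuple is admissible. By (\ref{eq:few}), for one of its splitting rows all inner products change by less than $\tau$ in the replacement. That row takes strictly opposite signs on two vectors of $Y(y)$, which is impossible.
\end{proof}

\section{Proof of Theorem 3}

A \emph{rule} is a map $y\mapsto j(y)\in[n]$. It is \emph{correct} on a set $Y$ if $x_{j(y)}\ne0$ whenever $x\in Y$ is consistent with $y$.

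\begin{lemma}\label{le:open}
If a rule is correct for $A$ on a compact set $Y$, then it is correct on a neighborhood of $Y$ for all matrices in a neighborhood of $A$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples whose matrices tend to $A$ and whose vectors approach $Y$. Along a subsequence, $y$ is constant and the vectors converge to some $x\in Y$. Then $\diag(y)Ax\ge0$ and $x_{j(y)}=0$, a contradiction.
\end{proof}

We also need two standard expanders, whose short proofs we recall. Given sets $N(j)$, write $N(T)=\bigcup_{j\in T}N(j)$. Say that $j\in T$ \emph{owns} $i$ in $T$ if $i\in N(j)\setminus N(T\setminus\{j\})$.

\begin{lemma}\label{le:graphs}
Let $r\ge1$ be an integer, $d=8+\lceil\log_2(1+n/r)\rceil$ and $M=2^{16}rd$.
\begin{itemize}
\item[(a)] There are $d$-element sets $N(1),\dots,N(n)\subset[M]$ with $\abs{N(T)}\ge\frac78d\abs T$ whenever $\abs T\le r$. Consequently, at least $\frac34d\abs T$ elements are owned in such a set $T$.
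\item[(b)] There is a graph on $[M]$ with at most $CM$ edges in which every set of at least $dr/2$ vertices contains a connected subset of at least $r$ vertices.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Split $[M]$ into $d$ equal parts, and let $N(j)$ contain an independent uniform element of each. Expose the $dt$ choices for a set of size $t\le r$ one at a time. Each repeats an earlier choice with conditional probability at most $t/(2^{16}r)$. Some set of size $t$ has more than $dt/8$ repeats with probability at most
\[
(en/t)^t\,2^{dt}\big(t/(2^{16}r)\big)^{dt/8}\le(en2^{-d}/r)^t\le(e/256)^t .
\]
These bounds sum to less than one. The number of owned elements is at least $2\abs{N(T)}-d\abs T$.

(b) Let $\gamma=2^{-19}$, so that $\gamma M=dr/8\ge r$. Choose $2\gamma^{-2}M$ independent uniform pairs as edges. Since $3^Me^{-2M}<1$, with positive probability any two disjoint sets of size at least $\gamma M$ are joined by an edge. Suppose a set of at least $4\gamma M$ vertices induced only components smaller than $\gamma M$. Some union of them would have size in $[\gamma M,2\gamma M)$ and no edge to the rest of the set, which is impossible.
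\end{proof}

\begin{proof}[Proof of Theorem \ref{th:design}]
We first define a block of rows $A(r,\eta)$, for $\eta>0$. With the objects of Lemma \ref{le:graphs}, put $f_i(x)=\sum_{j:\,i\in N(j)}x_j$. Let $b_1,\dots,b_M$ be the linear forms given by the rows of a matrix in general position with entries in $[-1,1]$. For each $i\in[M]$, the block contains the pairs of rows
\[
f_i\pm\eta b_i,\qquad f_i\pm\eta f_{i'}\quad(i'\text{ adjacent to }i).
\]
It has at most $Cr\log(2+n/r)$ rows.

Given $y$, call $i$ \emph{loud} if the two signs agree in each of its pairs, and \emph{quiet} otherwise. Agreement for a pair $u\pm v$ implies $\abs u\ge\abs v$, and disagreement implies $\abs u\le\abs v$. So every consistent $x$ with $\|x\|_1=1$ satisfies:
\begin{itemize}
\item[(Q)] if $i$ is quiet, then $\abs{f_i(x)}\le\eta$;
\item[(L)] if $i$ is loud and $f_i(x)=0$, then $b_i(x)=0$, and $f_{i'}(x)=0$ for all $i'$ adjacent to $i$.
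\end{itemize}
Moreover, fewer than $\abs{\supp(x)}$ of the forms $b_i$ vanish at $x$, by general position. All signals below are normalized by $\|x\|_1=1$.

\medskip
\emph{Step 1: a known candidate set.} We construct matrices $F_r$ with the following property: for every $U\subset[n]$ with $\abs U\le r$, some rule is correct on the signals supported in $U$. By Lemma \ref{le:open}, there is then $\eta_r\in(0,1/n)$ such that each of these rules remains correct when $\abs{x_j}\le\eta_r$ for all $j\notin U$.

The matrix $F_1$ needs no rows. For $r\ge2$, put $r'=\lfloor3r/4\rfloor$, and let $F_r$ consist of $F_{r'}$ and $A(r,\eta_{r'})$. Let $x$ be supported in $U$. If $j$ owns $i$ in $U$, then $f_i(x)=x_j$. Let $U'$ be the set of $j\in U$ that own no quiet element in $U$. By (Q), $\abs{x_j}\le\eta_{r'}$ off $U'$. If $\abs{U'}\le r'$, we use the rule of $F_{r'}$ for $U'$.

Otherwise $\abs{U'}>3r/4$. The number of elements owned in $U$ by members of $U'$ is then at least
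\[
\tfrac34d\abs U-d\abs{U\setminus U'}=d\abs{U'}-\tfrac14d\abs U\ge dr/2 .
\]
All of them are loud, and they contain a connected set $W$ of size at least $r$. We return the owner $j$ of any element of $W$. If $x_j=0$, then (L) propagates through $W$ and gives $b_i(x)=0$ for all $i\in W$. This is impossible, since $x$ is nonzero and $r$-sparse.

The values of $r$ in this recursion decrease geometrically. Hence $F_{3s}$ has at most $Cs\log(en/s)$ rows.

\medskip
\emph{Step 2: finding the candidate set.} Add the block $A(4s,\eta)$ with $\eta=2^{-s}\eta_{3s}$, and let $P$ be its set of loud elements. Let $x$ be $s$-sparse and consistent with $y$. By (L), fewer than $s$ elements of $P$ lie outside $N(\supp(x))$. Thus $\abs P\le ds+s\le\frac98ds$.

Start with $U=\emptyset$. As long as some $j\notin U$ has at least half of $N(j)$ in $P\cup N(U)$, add the least such $j$ to $U$. After $t\le4s$ additions,
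\[
\tfrac78dt\le\abs{N(U)}\le\abs P+dt/2,
\]
which gives $t\le3s$. So the process stops with $\abs U\le3s$, and $U$ depends only on $y$.

Put $T=\supp(x)\setminus U$. In any nonempty $T'\subset T$, some $j$ owns at least $3d/4$ elements. Because the process has stopped, one of them, $i$, lies outside $P\cup N(U)$. Applying (Q) to $i$ gives
\[
\abs{x_j}\le\eta+\|x|_{T\setminus T'}\|_1 .
\]
Starting from $T'=T$ and removing such indices one at a time, we obtain $\|x|_T\|_1\le2^s\eta=\eta_{3s}$. The rule of $F_{3s}$ for $U$ is therefore correct for $x$.

The combined matrix is $(s,1)$-locating and has at most $Cs\log(en/s)$ rows. The normalized $s$-sparse vectors form a compact set, so Lemma \ref{le:open} allows us to perturb the matrix into general position.

\medskip
\emph{Step 3: optimality.} Let $j(\cdot)$ be a correct rule for an $(s,1)$-locating matrix $A$. Fix $S\subset[n]$ with $\abs S=s$, and consider the simplex whose vertices are the coordinate vectors $e_j$, $j\in S$. For $j\in S$, let $K_j$ be the closed set of its points that are consistent with some $y$ having $j(y)=j$.

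For every nonempty $T\subset S$, the face spanned by $\{e_j:j\in T\}$ is covered by $\bigcup_{j\in T}K_j$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed sets with this property have a common point $x^S$. Hence
\[
S=\{j(y):\ x^S\text{ is consistent with }y\}.
\]
The right side is determined by which entries of $Ax^S$ are positive, zero and negative. Therefore $\binom ns\le3^m$.
\end{proof}

\end{appendices}

\end{document}
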